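# How complicated can the closure of efficient cut generating functions be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Sankaranarayanan proposed generalized cross-polyhedra as a source of multi-row cutting planes, because each cut is easy to compute and their closure has an approximation guarantee. We ask what kind of convex set this closure is, and show that it is universal. Every compact convex semialgebraic set defined over $\mathbb Q$ is an affine section of the closure for some rational instance. In particular, the closure need not have a semidefinite extended formulation of any size. Separating over it is hard for the existential theory of the reals, and a separating inequality may need exponentially many bits. The closure can be non-polyhedral already with three rows. These results hold with or without unimodular transformations of the rows.

## 1. Introduction

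Our subject is a relaxation of the mixed-integer corner polyhedron
$$X(R,P):=\operatorname{conv}\{(s,y)\in\mathbb R^k_+\times\mathbb Z^\ell_+ : Rs+Py\in S\},\qquad S:=b+\mathbb Z^n,$$
where $b\notin\mathbb Z^n$. Let $B$ be a closed convex neighborhood of the origin that is *$S$-free*, meaning that its interior misses $S$. Its gauge $\psi_B(r):=\inf\{t>0:r\in tB\}$ gives a cutting plane for $X(R,P)$. When there are no integer columns, the cut reads
$$\sum_{j=1}^k\psi_B(r_j)s_j\ge 1,\tag{1.1}$$
where $r_1,\dots,r_k$ are the columns of $R$. Integer columns receive coefficients from a lifting of $\psi_B$.

Basu and Sankaranarayanan [9] suggested drawing $B$ from the following class, which originates in [4, 8].

**Definition 1.1 (Generalized cross-polyhedra).** The *generalized cross-polytopes* in $\mathbb R$ are the intervals $I_a=[a,a+1]$ with $a\in\mathbb Z$. Those in $\mathbb R^n$ are the convex hulls of
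$$\Big(\tfrac1\mu(G-c)+c\Big)\times\{\gamma\}\quad\text{and}\quad\{c\}\times\Big(\tfrac1{1-\mu}(I_{\lfloor\gamma\rfloor}-\gamma)+\gamma\Big),$$
where $G\subseteq\mathbb R^{n-1}$ is a generalized cross-polytope, $c\in G$, $\gamma\in\mathbb R$ and $0<\mu<1$. A *generalized cross-polyhedron* is the product of a generalized cross-polytope with some $\mathbb R^j$, $j\ge0$.

Let $\mathcal G_n$ consist of all sets $b+UG$ with the origin in their interior, where $G\subseteq\mathbb R^n$ is a generalized cross-polyhedron and $U$ is unimodular. These sets are $S$-free [9, Theorem 2.2(i)].

One right-hand side will suffice for us. Write $n=m+1$, number the coordinates $0,\dots,m$, and fix
$$b:=\tfrac12e_0,\qquad Q:=\prod_{i=0}^m[l_i,l_i+1]=[-\tfrac12,\tfrac12]\times[0,1]^m .$$
The experiments in [9] use special generalized cross-polytopes, specified by a center and a weight vector. For $c\in\operatorname{int}Q$ and positive weights $\mu_0,\dots,\mu_m$ with sum 1, such a set is the convex hull of the segments $c+\mu_i^{-1}([l_i,l_i+1]-c_i)e_i$. Equivalently, it is
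$$\Big\{x:\sum_{i=0}^m\max\{\alpha_i(l_i-x_i),\ \beta_i(x_i-l_i-1)\}\le0\Big\},\tag{1.2}$$
with $\alpha_i=\mu_i/(c_i-l_i)$ and $\beta_i=\mu_i/(l_i+1-c_i)$. Up to scaling, every positive $(\alpha,\beta)$ occurs. Let $\mathcal A_n\subseteq\mathcal G_n$ be the family of the sets (1.2).

**Definition 1.2 (Cross-polytope closures).** A sequence of families $\mathcal F=(\mathcal F_n)$ is *admissible* if $\mathcal A_n\subseteq\mathcal F_n\subseteq\mathcal G_n$ for all $n$. For $R\in\mathbb R^{n\times k}$, put
$$C_{\mathcal F}(R):=\{s\in\mathbb R^k_+:\text{(1.1) holds for all }B\in\mathcal F_n\}.$$

If integer columns are present, $C_{\mathcal F}(R)$ is the face $y=0$ of the closure, whichever lifting is used. Our negative results therefore carry over to the closure $G(R,P)$ studied in [9].

That paper measures the strength of the closure. It refers to the closure in passing as a polyhedron [9, Section 1.1], and it resorts to sampling cuts because exact separation leads to a nonlinear problem [9, Section 4.4]. One may hope that this nonlinearity is an artifact of the parametrization, which leads to the following question.

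> **Question 1.3.** Which convex sets occur as affine sections of cross-polytope closures with rational data?

### 1.1. Summary of results

Call a set *$\mathbb Q$-semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients.

1. Our main result answers Question 1.3.

   **Theorem 1.4.** *Let $K\subseteq\mathbb R^d$ be nonempty, compact, convex and $\mathbb Q$-semialgebraic. There are a matrix $R\in\mathbb Q^{n\times k}$, for some $n$ and $k$, and an injective rational affine map $\sigma:\mathbb R^d\to\mathbb R^k$ such that, for every admissible $\mathcal F$,*
   $$K=\{u\in\mathbb R^d:\sigma(u)\in C_{\mathcal F}(R)\}.$$

   For rational $R$, the set $C_{\mathcal A}(R)$ is closed, convex and, by the Tarski–Seidenberg theorem, $\mathbb Q$-semialgebraic. So for $\mathcal A$ the theorem characterizes the bounded rational sections exactly.

   Scheiderer [21, Corollary 4.25] proved that the cone of nonnegative ternary sextics is not a projection of a spectrahedron. Taking $K$ to be a compact base of this cone gives a closure with no semidefinite extended formulation.

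2. The *separation problem* for $\mathcal F$ asks, given rational $R$ and $s\ge0$, whether $s\notin C_{\mathcal F}(R)$. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over $\mathbb R$.

   **Theorem 1.5.** *The separation problem is $\exists\mathbb R$-hard for every admissible $\mathcal F$, and $\exists\mathbb R$-complete for $\mathcal A$.*

   Thus the problem is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

3. Without any complexity assumption, it may be impossible to write down a violated cut in polynomial time.

   **Theorem 1.6.** *For every $p\ge1$ there are rational $R$ and $s\ge 0$, of encoding length polynomial in $p$, such that the following holds for every admissible $\mathcal F$. The point $s$ lies outside $C_{\mathcal F}(R)$, and every integral inequality that is valid for $C_{\mathcal F}(R)$ and violated by $s$ has at least $2^p-\operatorname{poly}(p)$ bits.*

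4. Curvature appears with very few rows.

   **Theorem 1.7.** *For every $n\ge3$ there is a rational matrix $R$ with $n$ rows such that, for every admissible $\mathcal F$, some planar section of $C_{\mathcal F}(R)$ has a parabolic arc in its boundary. For $n=2$, the set $C_{\mathcal A}(R)$ is always a polyhedron.*

### 1.2. Discussion

Theorem 1.7 corrects the description of the closure as a polyhedron in [9]. The approximation theorem of that paper does not depend on this description.

In [9], the choice of rows is regarded as the larger obstacle to exact separation. Our results show that an obstacle remains when the rows, the lattice basis and the cube $Q$ are all fixed, and only the center and the weights are free.

The proofs exploit the fact that a point of the corner polyhedron can force the cuts that are tight at it to satisfy prescribed incidences between rays and facets. For generalized cross-polytopes, such incidences can express arbitrary polynomial equations. The main work is to make this encoding stable, with linear error, over the whole family $\mathcal G_n$.

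Theorems 1.4–1.6 use a growing number of rows, and Theorems 1.5 and 1.6 concern exact separation. We do not decide whether $C_{\mathcal G}(R)$ is a polyhedron for two rows.

### 1.3. Related literature

For rational data, polyhedrality is known for the split closure [12] and for families of bounded max-facet-width [2, 3]. It is also known for the triangle closure of the two-row corner relaxation [7], and for the cross and quadrilateral closures [14]. Using all maximal $S$-free sets in (1.1) gives the continuous corner polyhedron itself; see [5], which also studies the strength of subfamilies. Separation of Chvátal–Gomory cuts and of split cuts is NP-complete [15, 11].

Balas and Qualizza [6] study parametric cross-polytopes whose facets tilt independently, using disjunctive programming. In Definition 1.1 the facets are coupled, and this coupling drives our results.

We borrow several ideas. The ray–facet incidences are those used in the perturbation arguments of [13] and the tilting spaces of [7]. Encoding arithmetic by incidences is the method of Mnëv's universality theorem [20, 22]. Obtaining products from sums and inversions follows Abrahamsen, Adamaszek and Miltzow [1]. Repeated squaring as a source of large encodings appears in [16].

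### 1.4. Outline

Section 2 shows that a short list of incidences forces a member of $\mathcal G_n$ to be close to an explicit pyramid. Section 3 encodes polynomial systems in these pyramids and proves Theorem 1.4. Section 4 treats separation, and Section 5 proves Theorem 1.7.

## 2. Rigidity of generalized cross-polyhedra

In Sections 2–4 we assume $n\ge3$. We write $[m]=\{1,\dots,m\}$ and use the maximum norm. The notation $X\lesssim Y$ means $X\le n^CY$ for an absolute constant $C$, and $X\approx_\delta Y$ means $\|X-Y\|\lesssim\delta$. We set
$$\theta:=\frac1{25n^3},\qquad \eta:=n^{-C_0},$$
where $C_0$ is a sufficiently large absolute integer. No implied constant in this section depends on $C_0$.

Besides $S$-freeness, we need only one property of Definition 1.1.

**Lemma 2.1.** *Every generalized cross-polytope is the convex hull of segments $J_i$, one parallel to each coordinate axis, such that $\sum_i\mu_iJ_i$ is an integer translate of the unit cube for some positive weights $\mu_i$ with sum 1.*

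*Proof.* This is clear in dimension one. Suppose $G$ has segments $J_i$, weights $\mu_i$ and cube $Q'$. In the next step of Definition 1.1, give the image of $J_i$ the weight $\mu\mu_i$ and the new segment the weight $1-\mu$. The weighted sum is
$$(Q'-(1-\mu)c)\times\{\mu\gamma\}+\{(1-\mu)c\}\times(I_{\lfloor\gamma\rfloor}-\mu\gamma)=Q'\times I_{\lfloor\gamma\rfloor}.\qquad\square$$

**Definition 2.2 (Model pyramids).** For $\beta\in[3,5]^m$, let
$$\Pi_\beta:=\Big\{x:\ 2x_0\le1,\ \ \sum_{i=1}^m\max\{-4x_i,\ \beta_i(x_i-1)\}\le2x_0+1\Big\}.$$
We write $\psi_\beta$ for its gauge and put $\xi_i:=\beta_i-4$.

For $T\subseteq[m]$, define $W_T:=1+\sum_{i\in T}\beta_i$ and
$$a^T:=\frac1{W_T}\Big(-2e_0+\sum_{i\in T}\beta_ie_i-4\sum_{i\in[m]\setminus T}e_i\Big),\qquad v^T:=-\tfrac12e_0+\sum_{i\in T}e_i .$$
With $a^*:=2e_0$, we have $\psi_\beta(r)=\max\{a^*\cdot r,\ \max_Ta^T\cdot r\}$. Let $F_*$ and $F_T$ denote the corresponding facets. Note that $a^*$ and $a^\emptyset$ do not depend on $\beta$.

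In (1.2), take $\alpha=(2,4,\dots,4)$ and let $\beta_0\to\infty$. Half of the facet normals are the $a^T$, and the others tend to $a^*$. Thus $\psi_\beta$ is a pointwise limit of gauges from $\mathcal A_n$, so
$$\text{the cut from }\Pi_\beta\text{ is valid for }C_{\mathcal F}(R)\text{ for every admissible }\mathcal F.\tag{2.1}$$

Put $c_0:=\frac12$ and $c_i:=\beta_i/(4+\beta_i)\in[\frac37,\frac59]$ for $i\in[m]$. The $i$-th maximum in Definition 2.2 changes branch at $x_i=c_i$. Hence
$$a^T\cdot x=1,\quad x_0\le\tfrac12,\quad x_i\ge c_i\ (i\in T),\quad x_i\le c_i\ (i\in[m]\setminus T)\quad\Longrightarrow\quad x\in F_T.\tag{2.2}$$
For $i\in[m]\setminus T$ we also have the identity
$$W_{T\cup\{i\}}(a^{T\cup\{i\}}\cdot x-1)-W_T(a^T\cdot x-1)=(4+\beta_i)(x_i-c_i).\tag{2.3}$$

The translate $\Pi_\beta-c$ is given by $x_0\le0$ and $-2x_0+\sum_{i\ge1}\max\{-4x_i,\beta_ix_i\}\le2+4\sum_{i\ge1}c_i$. So $\Pi_\beta$ is the convex hull of the segments
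$$[z_i^-,z_i^+]:=\Pi_\beta\cap(c+\mathbb Re_i),\qquad i=0,\dots,m.$$
Here $z_i^-\in F_\emptyset$ for all $i$, while $z_0^+=c\in F_*$ and $z_i^+\in F_{\{i\}}$ for $i\ge1$.

Bars will refer to the case $\beta=(4,\dots,4)$. In this case
$$\bar c=(\tfrac12,\dots,\tfrac12),\qquad\bar z_0^-=\bar c-ne_0,\qquad\bar z_i^\pm=\bar c\pm\tfrac n2e_i\quad(i\ge1).$$

**Definition 2.3 (Tests).** A *test* is a pair $(v,r)$, where $v$ is a vertex of $Q$ and $r\in\mathbb Q^n$ satisfies $\|r\|\le n$. The *defect* of an $S$-free set $B$ on this test is
$$D_B(v,r):=\psi_B(\theta r)+\psi_B(v-\theta r)-1 .$$
We say that $B$ *passes* the test if its defect is zero.

**Lemma 2.4.** *Let $(v,r)$ be a test.*

*(i) If $g$ is a subgradient of $\psi_B$ at $v$, then both $\psi_B(v)-1$ and $\theta(\psi_B(r)-g\cdot r)$ lie in $[0,D_B(v,r)]$.*

*(ii) The point $v$ lies on a unique facet of $\Pi_\beta$. If $a$ is its normal, then $D_{\Pi_\beta}(v,r)=\theta(\psi_\beta(r)-a\cdot r)$. In particular, $\Pi_\beta$ passes the test if a positive multiple of $r$ lies on that facet.*

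*Proof.* (i) By sublinearity, $g\cdot v=\psi_B(v)$ and $g\cdot x\le\psi_B(x)$ for all $x$. Also $\psi_B(v)\ge1$, since $v\in S$. The defect is therefore a sum of three nonnegative terms:
$$[\psi_B(\theta r)-g\cdot\theta r]+[\psi_B(v-\theta r)-g\cdot(v-\theta r)]+[\psi_B(v)-1].$$

(ii) The vertices of $Q$ are the points $v^T\in F_T$ and $v^T+e_0\in F_*$. Since all $W_T\le5n$, each vertex satisfies every other facet inequality with slack at least $2/(5n)$. Every normal has $\ell_1$-norm at most $5n$, so two normals differ on $\theta r$ by at most $10n^2\theta=2/(5n)$. Hence $\psi_\beta(v-\theta r)=1-\theta a\cdot r$. $\square$

Recall that $b$ is a vertex of $Q$. The following $O(n^2)$ tests are called *basic*.

- **(B1)** $(b+e_i,b)$ and $(b,b+e_i)$, for $i\in[m]$.
- **(B2)** $(b,r)$ and $(v^T,r)$ with $r=v^T+e_0-\frac12e_j$, for $|T|\le1$ and $j\in[m]\setminus T$.
- **(B3)** $(b,(1-\eta)\bar z_i^\pm+\eta\bar c)$ for $i\in[m]$, and $(v^\emptyset,(1-\eta)\bar z_0^-+\eta v^\emptyset)$.

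**Theorem 2.5.** *(i) If $\|\xi\|\le\eta$, then $\Pi_\beta$ passes all basic tests.*

*(ii) Suppose $B\in\mathcal G_n$ has defect at most $\delta\le\eta$ on every basic test. Then there is $\beta\in[3,5]^m$ such that $|\psi_B(x)-\psi_\beta(x)|\lesssim\delta\|x\|$ for all $x$.*

*Proof.* (i) We apply Lemma 2.4(ii). The rays in (B1) lie on $F_*$. Those in (B2) lie on $F_*\cap F_T$ by (2.2).

At $x=(1-\eta)\bar z_i^\pm+\eta\bar c$, the sum in Definition 2.2 equals $2-2n\eta$ when $\xi=0$. Changing $\xi$ adds at most $\eta\sum_{j\ge1}|x_j-1|\le n\eta$, so $x\in F_*$. The last ray of (B3) has $x_j=(1-\eta)/2\le c_j$ for $j\in[m]$, so it lies on $F_\emptyset$ by (2.2).

(ii) Write $\psi=\psi_B$. Fix a subgradient $g(v)$ at each vertex $v$ of $Q$, and put $g^*=g(b)$ and $g^T=g(v^T)$. By Lemma 2.4(i), each basic test $(v,r)$ gives
$$g(v)\cdot v=\psi(v)\approx_\delta1,\qquad\psi(r)\approx_\delta g(v)\cdot r .$$

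*Step 1: a few normals.* From (B1) we get $g^*\cdot b\approx_\delta1$ and $g^*\cdot(b+e_i)\approx_\delta1$, so $g^*\approx_\delta a^*$. The rays of (B2) then satisfy $g^T\cdot r\approx_\delta g^*\cdot r\approx_\delta1$. Thus, for $|T|\le1$,
$$g^T\cdot v^T\approx_\delta1,\qquad g^T_j\approx_\delta2g^T_0\quad(j\in[m]\setminus T).\tag{2.4}$$
In particular, $g^\emptyset\approx_\delta a^\emptyset$.

*Step 2: the lattice basis.* Note that $\|x\|\lesssim\bar\psi(x)\lesssim\|x\|$. Let $M$ be the largest value of $\psi$ at a vertex of $\bar\Pi$, so that $\psi\le M\bar\psi$. For each such vertex $\bar z$ there is a ray $r\approx_\eta\bar z$ in (B3), and $\psi(r)\approx_\delta1$ by Step 1. Subadditivity gives $M-1\lesssim\eta(1+M)$. As $C_0$ is large, $M-1\lesssim\eta$.

Let $T\subseteq[m]$ be arbitrary. The point $v^T$ is the barycenter of the $n$ vertices of $\bar F_T$. The values of $g^T$ at these vertices are at most $M$ and have average at least 1, so each is $\approx_\eta1$. For $f=g^T-\bar a^T$ and $t=f\cdot\bar c$, this says
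$$nf_0\approx_\eta t,\qquad nf_i\approx_\eta-2t\ \ (i\in T),\qquad nf_i\approx_\eta2t\ \ (i\in[m]\setminus T).$$
Summing and using $\sum_if_i=2t$ gives $(1+4|T|)t\approx_\eta0$. Hence $g^T\approx_\eta\bar a^T$ for every $T$.

Since $\psi(x)\ge\max\{g^*\cdot x,\max_Tg^T\cdot x\}$, it follows that $\bar\psi-\psi\lesssim\eta\bar\psi$. For large $C_0$ we conclude that
$$B\subseteq\big(1+\tfrac1{3n}\big)\bar\Pi .$$

A point of $S$ that is not a vertex of $Q$ either has $x_0\ge\frac32$, or violates the second inequality defining $\bar\Pi$ by at least 2. In both cases $\bar\psi(x)\ge1+\frac1{2n}$. So $B$ is bounded, and all its points in $S$ are vertices of $Q$.

Write $B=b+UG$ and apply Lemma 2.1 to $G$. The image of the cube in that lemma lies in $B$ and has $2^n$ vertices in $S$, so it equals $Q$. After renumbering the segments, we obtain
$$B=\operatorname{conv}\{y_i^\pm:0\le i\le m\},\qquad y_i^+-y_i^-=e_i/\mu_i,\qquad\sum_i\mu_i[y_i^-,y_i^+]=Q,$$
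with $\|y_i^\pm\|\lesssim1$.

*Step 3: the vertices.* By Step 2, $g_0^{\{i\}}\approx_\eta-\frac25$. We may therefore define $\beta_i\in[3,5]$ by $g_0^{\{i\}}=-2/(1+\beta_i)$. For this $\beta$, (2.4) gives $g^{\{i\}}\approx_\delta a^{\{i\}}$.

Each vertex $v$ of $Q$ has the form $\sum_i\mu_iy_i^{\varepsilon_i}$ for suitable signs $\varepsilon_i$. We have $g(v)\cdot y_i^{\varepsilon_i}\le1$ and $g(v)\cdot v\ge1$, so $g(v)\cdot y_i^{\varepsilon_i}=1$ for all $i$. Taking $v=b$, $v^\emptyset$ and $v^{\{j\}}$ gives
$$\begin{aligned}
a^*\cdot y&\approx_\delta1&&\text{for }y=y_0^+,y_1^-,\dots,y_m^-,\\
a^\emptyset\cdot y&\approx_\delta1&&\text{for }y=y_0^-,\dots,y_m^-,\\
a^{\{j\}}\cdot y&\approx_\delta1&&\text{for }y=y_j^+\text{ and }y=y_i^-\ (i\ne j).
\end{aligned}\tag{2.5}$$

We claim that $(y_i^-)_j\approx_\delta c_j$ whenever $j\neq i$. For $j=0$ this is the first line of (2.5). For $j\ge1$ it follows from the other two lines and (2.3). The same estimate holds for $y_i^+$, which differs from $y_i^-$ only in coordinate $i$.

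To determine coordinate $i$, use the equation in (2.5) with normal $a^\emptyset$ for $y_i^-$, with $a^*$ for $y_0^+$, and with $a^{\{i\}}$ for $y_i^+$, $i\ge1$. In each case the coefficient of $x_i$ has absolute value at least $\frac34$, and the corresponding point $z_i^\pm$ satisfies the equation exactly. Thus $y_i^\pm\approx_\delta z_i^\pm$.

Both gauges are $\lesssim\|\cdot\|$. So $\psi(z_i^\pm)$ and $\psi_\beta(y_i^\pm)$ are at most $1+\epsilon$ for some $\epsilon\lesssim\delta$. This yields $\psi\le(1+\epsilon)\psi_\beta$ and $\psi_\beta\le(1+\epsilon)\psi$, which proves (ii). $\square$

## 3. Universality of the closure

A list of $N$ tests defines a rational matrix $R$ with $2N$ columns, namely $\theta r$ and $v-\theta r$ for each test $(v,r)$. Let $\Gamma(B)\in\mathbb R_+^{2N}$ be the coefficient vector of the cut (1.1), and let $\delta(B)$ be the sum of the defects of $B$. For $\bar s:=(1/N,\dots,1/N)$ we have
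$$\bar s\cdot\Gamma(B)=1+\delta(B)/N.\tag{3.1}$$

This section is built around the following result.

**Theorem 3.1.** *Given polynomials $q_1,\dots,q_t\in\mathbb Q[w_1,\dots,w_p]$ of degree at most 2, one can compute in polynomial time a dimension $n$, a list of $N$ tests, linearly independent vectors $h^1,\dots,h^p\in\mathbb Q^{2N}$ and an integer $L\ge1$ with the following properties. Write $w(B):=(h^i\cdot\Gamma(B))_{i=1}^p$.*

*(i) Every common zero of the $q_j$ in $[-1,1]^p$ equals $w(\Pi_\beta)$ for some $\beta$ with $\delta(\Pi_\beta)=0$.*

*(ii) If $B\in\mathcal G_n$ and $\delta(B)\le1/L$, then $\|w(B)\|\le L$ and $|q_j(w(B))|\le L\,\delta(B)$ for all $j$.*

We first deduce Theorem 1.4, using two lemmas. The first is an exact penalty argument that describes the closure near $\bar s$.

**Lemma 3.2.** *Fix a list of $N$ tests, a vector $h\in\mathbb R^{2N}$, a number $M\ge1$ and an admissible $\mathcal F$. Put $\nu:=1/(2M^2N^2)$ and $s:=\bar s+\nu h$.*

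*(i) If $\delta(\Pi_\beta)=0$ and $h\cdot\Gamma(\Pi_\beta)<0$ for some $\beta$, then $s\notin C_{\mathcal F}(R)$.*

*(ii) If $\|h\|\le M$, then $s\ge0$. Suppose moreover that $0\le\tau\le1$ and that $h\cdot\Gamma(B)\ge-M\delta(B)-\tau$ for all $B\in\mathcal G_n$ with $\delta(B)\le1/M$. Then $s/(1-\nu\tau)\in C_{\mathcal F}(R)$.*

*Proof.* Part (i) follows from (2.1) and (3.1).

For (ii), put $\epsilon=1/(MN)$. Then $s\ge(1-\epsilon/2)\bar s\ge0$. If $\delta(B)>1/M$, then $s\cdot\Gamma(B)\ge(1-\epsilon/2)(1+\epsilon)\ge1$. Otherwise
$$s\cdot\Gamma(B)\ge1+\delta(B)/N-\nu M\delta(B)-\nu\tau\ge1-\nu\tau.\qquad\square$$

Lemma 3.2 needs a linear error bound, which an arbitrary polynomial system may lack. Resolution of singularities supplies one.

**Lemma 3.3.** *Let $Z\subseteq\mathbb R^d$ be nonempty, compact and $\mathbb Q$-semialgebraic. There are $q_1,\dots,q_t\in\mathbb Q[w_1,\dots,w_p]$ of degree at most 2 whose real zero set $V$ is compact and has $Z$ as its projection to the first $d$ coordinates. Moreover, for every $L$ there is $L'$ such that*
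$$\operatorname{dist}(w,V)\le L'\max_j|q_j(w)|\qquad\text{whenever }\|w\|\le L .$$

*Proof.* By the finiteness theorem [10, Theorem 2.7.2], a closed semialgebraic set over a real closed field is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$. Applying it over the real algebraic numbers and transferring to $\mathbb R$, we obtain such a description of $Z$ with coefficients in $\mathbb Q[\zeta]$, for one real algebraic number $\zeta$.

Treat $\zeta$ as a variable, determined by its minimal polynomial and two weak rational bounds. Replace every inequality $f\ge0$ by $f=y^2$ with a new variable $y$, and take the disjoint union of the pieces. This gives a reduced affine $\mathbb Q$-variety $X$, possibly reducible, and a morphism $\phi:X\to\mathbb A^d$. The set $X(\mathbb R)$ is compact, and $\phi(X(\mathbb R))=Z$.

Hironaka's theorem [17, 18] states that a reduced variety over a field of characteristic zero admits a projective morphism from a smooth variety, over the same field, that is an isomorphism over the smooth locus. Apply it to $X$, to the singular locus of $X$, to the singular locus of that, and so on. The disjoint union $Y$ of these finitely many resolutions is smooth, and $Y(\mathbb R)\to X(\mathbb R)$ is surjective.

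Since $Y$ is closed in some $X\times\mathbb P^r$, the set $Y(\mathbb R)$ is compact. Remove the locus where the sum of squares of the projective coordinates vanishes. This removes no real point and makes $Y$ affine.

Embed $Y$ in an affine space so that the map to $\mathbb A^d$ gives the first $d$ coordinates. After adjoining finitely many monomials as further coordinates, the ideal of $Y$ is generated by polynomials $q_j$ of degree at most 2. Put $V=Y(\mathbb R)$.

By smoothness, near each point of $V$ some of the $q_j$ have independent gradients and cut out $V$. The implicit function theorem gives the error bound near that point, and compactness gives it on an open neighborhood of $V$. On the rest of the ball $\|w\|\le L$, the function $\max_j|q_j|$ is bounded away from zero. $\square$

*Proof of Theorem 1.4.* For $u\in\mathbb R^d$, write $\lambda_u(w):=w_{d+1}+\sum_{i\le d}u_iw_i$, and let
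$$Z:=\{w\in[-1,1]^{d+1}:\lambda_u(w)\ge0\text{ for all }u\in K\}.$$
This set is compact, contains 0, and is $\mathbb Q$-semialgebraic by Tarski–Seidenberg. By the separating hyperplane theorem, $u\in K$ if and only if $\lambda_u\ge0$ on $Z$.

Apply Lemma 3.3 to $Z$, and rescale the additional coordinates so that $V\subseteq[-1,1]^p$. Apply Theorem 3.1 to the resulting polynomials, and put
$$h(u):=h^{d+1}+\sum_{i\le d}u_ih^i,\qquad\text{so that}\qquad h(u)\cdot\Gamma(B)=\lambda_u(w(B)).$$

If $B\in\mathcal G_n$ and $\delta(B)\le1/L$, then $w(B)$ is within distance $LL'\delta(B)$ of $V$. For $u\in K$, the function $\lambda_u$ is nonnegative on $V$. Since $K$ is bounded, a single integer $M$ satisfies the hypotheses of Lemma 3.2(ii), with $\tau=0$, for all $h(u)$ with $u\in K$.

The map $\sigma(u):=\bar s+\nu h(u)$ is rational, affine and injective, and it sends $K$ into $C_{\mathcal F}(R)$. If $u\notin K$, then $\lambda_u(w)<0$ for some $w\in V$. Theorem 3.1(i) and Lemma 3.2(i) then give $\sigma(u)\notin C_{\mathcal F}(R)$. $\square$

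It remains to prove Theorem 3.1. We show that tests can impose linear equations and one nonlinear equation, given by
$$\omega(x):=\frac{4x}{10+x}.$$

**Lemma 3.4.** *Consider an equation of one of the following types:*

*(a) $\sum_{i\in T}\kappa_i\beta_i=\kappa$, where $T\subsetneq[m]$ and $\kappa,\kappa_i\in\mathbb Q\cap[-\frac14,\frac14]$;*

*(b) $\xi_i=\omega(\xi_j)$, where $i\ne j$.*

*There are two explicit tests such that the following holds for all $\beta\in[3,5]^m$. If the equation is satisfied, then $\Pi_\beta$ passes both tests. If both defects of $\Pi_\beta$ are at most $\delta$, then the two sides of the equation differ by $\lesssim\delta$.*

*Proof.* In each case we use tests $(v,r)$ and $(v',r)$ with a common ray. Let $a,a'$ be the normals at $v,v'$. By Lemma 2.4(ii), defects at most $\delta$ imply $|(a-a')\cdot r|\le\delta/\theta$.

(a) Choose $j\in[m]\setminus T$ and use $(v^T,r)$ and $(b,r)$, where
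$$r=v^T+e_0+\sum_{i\in T}\kappa_ie_i-\frac{2-\kappa}4e_j .$$
Then $a^*\cdot r=1$ and $W_T(a^T\cdot r-1)=\sum_{i\in T}\kappa_i\beta_i-\kappa$, which gives the error estimate. We have $r_i\ge\frac34$ for $i\in T$ and $r_i\le0$ for $i\in[m]\setminus T$. So if the equation holds, then $r\in F_T\cap F_*$ by (2.2).

(b) Use $(v^{\{j\}},r)$ and $(v^{\{i,j\}},r)$, where $r=-2e_0+\frac12e_i+\frac34e_j$. Then
$$a^{\{j\}}\cdot r=1-\frac{\xi_j}{4(5+\xi_j)},\qquad a^{\{i,j\}}\cdot r=1-\frac{2\xi_i+\xi_j}{4(9+\xi_i+\xi_j)}.$$
Their difference is
$$\frac{(10+\xi_j)(\xi_i-\omega(\xi_j))}{4(5+\xi_j)(9+\xi_i+\xi_j)},$$
which gives the error estimate. If the equation holds, both values equal some $t\in[\frac{23}{24},\frac{17}{16}]$. The point $x=r/t$ has $x_i=c_i$ by (2.3). It also has $x_j\ge\frac{12}{17}>c_j$ and $x_0<0$, and its other coordinates vanish. By (2.2), it lies on both facets. $\square$

*Proof of Theorem 3.1.* For a pair $e=(i,j)$ with $1\le i\le j\le p$, put $\ell_e(w):=(w_i+w_j)/2$. Since $w_iw_j=2\ell_{ij}^2-\frac12\ell_{ii}^2-\frac12\ell_{jj}^2$, every given polynomial is a rational affine function of the $w_i$ and the squares $\ell_e^2$. We obtain squares from the identity
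$$\omega(x)+\omega(-x)=\frac{-8x^2}{100-x^2}=2\,\omega(-x^2/10).\tag{3.2}$$
Note that $\omega(0)=0$ and $\frac14\le\omega'\le\frac12$ on $[-1,1]$.

*The construction.* Take $m=3p(p+1)$, with six variables $\xi_{e,1},\dots,\xi_{e,6}$ for each pair $e=(i,j)$. Impose
$$\begin{gathered}
2\xi_{e,1}=\xi_{ii,1}+\xi_{jj,1},\qquad\xi_{e,2}=-\xi_{e,1},\qquad\xi_{e,4}+\xi_{e,5}=2\xi_{e,6},\\
\xi_{e,4}=\omega(\xi_{e,1}),\qquad\xi_{e,5}=\omega(\xi_{e,2}),\qquad\xi_{e,6}=\omega(\xi_{e,3}).
\end{gathered}\tag{3.3}$$
Also impose the linear equations obtained from $q_1=\dots=q_t=0$ by the substitution
$$w_i\mapsto\xi_{ii,1}/\eta,\qquad\ell_e^2\mapsto-10\,\xi_{e,3}/\eta^2.\tag{3.4}$$
Each linear equation omits some variable, so after scaling it is of type (a). Our list contains the basic tests and the tests from Lemma 3.4 for all these equations.

We add two more tests for each $i\le p$, to read off $w_i$. Let $T=\{\iota,\iota'\}$ consist of the indices of $\xi_{ii,1}$ and $\xi_{ii,2}$. The tests are $(v^T,r)$ and $(v^T,r')$, where $r=2e_\iota+e_{\iota'}$ and $r'=e_\iota+2e_{\iota'}$.

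For every $\beta\in[3,5]^m$, the values $a^T\cdot r$ and $a^T\cdot r'$ lie in $(0,\frac{13}9]$. As $\frac9{13}>\frac59$, both rays meet $F_T$ by (2.2). So $\Pi_\beta$ passes these two tests, and
$$\psi_\beta(r)-\psi_\beta(r')=\frac{\xi_{ii,1}-\xi_{ii,2}}{9+\xi_{ii,1}+\xi_{ii,2}}.\tag{3.5}$$
Let $h^i$ have entry $9/(2\eta\theta)$ at the column $\theta r$, the opposite entry at $\theta r'$, and zeros elsewhere. These vectors have disjoint supports, so they are linearly independent. The construction takes polynomial time.

*Property (i).* Given a common zero $w\in[-1,1]^p$, set
$$\xi_{e,1}=-\xi_{e,2}=\eta\,\ell_e(w),\qquad\xi_{e,3}=-\eta^2\ell_e(w)^2/10,$$
and define the other variables by the second line of (3.3). Then $\|\xi\|\le\eta$, and all imposed equations hold by (3.2). By Theorem 2.5(i) and Lemma 3.4, $\delta(\Pi_\beta)=0$. By (3.5), $w(\Pi_\beta)=w$.

*Property (ii).* Let $B\in\mathcal G_n$ satisfy $\delta:=\delta(B)\le\eta$, and put $w=w(B)$. Below, $O(\cdot)$ hides factors bounded by a fixed polynomial in $n$ and the largest absolute value of a coefficient of the $q_j$.

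Theorem 2.5(ii) gives $\beta\in[3,5]^m$ with $\|\Gamma(B)-\Gamma(\Pi_\beta)\|=O(\delta)$. Each defect of $\Pi_\beta$ is therefore $O(\delta)$. By Lemma 3.4, all imposed equations hold up to $O(\delta)$. From (3.5) and the first line of (3.3) we get
$$w_i=\xi_{ii,1}/\eta+O(\delta),\qquad\xi_{e,1}=\eta\,\ell_e(w)+O(\delta).$$
In particular, $\|w\|=O(1)$.

By (3.2) and (3.3), $\omega(\xi_{e,3})=\omega(-\xi_{e,1}^2/10)+O(\delta)$. The lower bound on $\omega'$ now gives
$$\xi_{e,3}=-\eta^2\ell_e(w)^2/10+O(\delta).$$
The equations obtained from (3.4) then yield $q_j(w)=O(\delta)$. Any integer $L\ge1/\eta$ that exceeds the hidden factors satisfies (ii), and such an $L$ can be computed in polynomial time. $\square$

## 4. Limits of exact separation: Proofs of Theorems 1.5 and 1.6

We use the following theorem of Mnëv and Shor [20, 22]; see [19] for an exposition. Given a sign $+$ or $-$ for each triple of indices, it is $\exists\mathbb R$-complete to decide whether there are points in the plane with these orientations.

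*Proof of Theorem 1.5.* The orientation conditions form a system $f_1(x)>0,\dots,f_t(x)>0$, where each $f_j$ is a quadratic form with integer coefficients. Apply Theorem 3.1 to the polynomials
$$q_j(x,y,z):=f_j(x)-y_j^2-z,$$
with $z$ as the last of the $p$ variables. Put $h=-h^p$ and $M=\max\{L,\|h\|\}$, and let $s\ge0$ be the point of Lemma 3.2. Both $R$ and $s$ are computed in polynomial time.

Suppose the strict system is solvable. By homogeneity, the $q_j$ have a common zero in $[-1,1]^p$ with $z>0$. Theorem 3.1(i) and Lemma 3.2(i) give $s\notin C_{\mathcal F}(R)$.

Suppose it is not solvable. Let $B\in\mathcal G_n$ satisfy $\delta(B)\le1/M$, and write $w(B)=(x,y,z)$. Some $f_j(x)$ is nonpositive, so
$$z\le-q_j(w(B))\le L\,\delta(B).$$
Thus $h\cdot\Gamma(B)\ge-M\delta(B)$, and Lemma 3.2(ii) gives $s\in C_{\mathcal F}(R)$. This proves hardness.

A point $s\ge0$ lies outside $C_{\mathcal A}(R)$ exactly when there are positive $\alpha$, $\beta$ and $t_1,\dots,t_k$ such that $\sum_js_jt_j<1$ and every $r_j/t_j$ satisfies (1.2). With one auxiliary variable per maximum, this is an existential formula of polynomial size. $\square$

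*Proof of Theorem 1.6.* Apply Theorem 3.1 to the system
$$w_1=\tfrac14,\qquad w_{j+1}=w_j^2\quad(j<p),$$
whose solution is $\bar w_j=2^{-2^j}$. If $w$ satisfies these equations up to $\epsilon\le\frac1{16}$, then $|w_j-\bar w_j|\le4\epsilon$ for all $j$. This follows by induction from $4\epsilon(\frac12+4\epsilon)+\epsilon\le4\epsilon$.

Both parts of Lemma 3.2 therefore apply with $h=-h^p$, $M=\max\{16L,\|h\|\}$ and $\tau=2^{-2^p}$. The matrix $R$ and the point $s$ have encoding length polynomial in $p$, and
$$s\notin C_{\mathcal F}(R),\qquad s/(1-\nu\tau)\in C_{\mathcal F}(R).$$

Let $a\cdot x\ge a_0$ be an integral inequality that is valid for $C_{\mathcal F}(R)$ and violated by $s$. If $\Delta$ is the least common denominator of the entries of $s$, then
$$1/\Delta\le a_0-a\cdot s\le\nu\tau a_0 .$$
Hence $\log_2a_0\ge2^p-\log_2\Delta$, and $\log_2\Delta$ is polynomial in $p$. $\square$

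## 5. Three rows versus two: Proof of Theorem 1.7

**Three or more rows.** Fix $n\ge3$. Take the basic tests, the tests of Lemma 3.4(a) for the equation $\beta_2/16=1/4$, and the tests $(v^{\{1\}},e_1)$ and $(v^{\{1,2\}},e_1+e_2)$. By (2.2), every $\Pi_\beta$ passes the last two, and
$$\psi_\beta(b)=1,\qquad\psi_\beta(e_1)=1-\frac1{5+\xi_1},\qquad\psi_\beta(e_1+e_2)=1-\frac1{9+\xi_1+\xi_2}.$$
When $\xi_2=0$, these three functions form a basis of the space of functions $q(\xi_1)/((5+\xi_1)(9+\xi_1))$ with $\deg q\le2$. The vectors $\theta b$, $\theta e_1$ and $\theta(e_1+e_2)$ are columns of $R$. So there is an injective rational affine map $u\mapsto h(u)$ on $\mathbb R^2$ with
$$h(u)\cdot\Gamma(\Pi_\beta)=\frac{\xi_1^2-2u_1\xi_1+u_2}{(5+\xi_1)(9+\xi_1)}\qquad\text{whenever }\xi_2=0.\tag{5.1}$$

Let $B\in\mathcal G_n$ satisfy $\delta(B)\le\eta$. By Theorem 2.5(ii), $\Gamma(B)\approx_{\delta(B)}\Gamma(\Pi_\beta)$ for some $\beta$. By Lemma 3.4, $\xi_2\approx_{\delta(B)}0$, so the approximation persists after setting $\xi_2=0$.

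The right side of (5.1) is nonnegative when $u_2\ge u_1^2$. Hence one integer $M$ satisfies the hypotheses of Lemma 3.2(ii), with $\tau=0$, for all such $u$ in $[-\eta,\eta]^2$.

If $u\in[-\eta,\eta]^2$ and $u_2<u_1^2$, take $\xi=(u_1,0,\dots,0)$. This pyramid passes all tests and makes (5.1) negative, so Lemma 3.2(i) applies. For $u\in[-\eta,\eta]^2$ we conclude that
$$\bar s+\nu h(u)\in C_{\mathcal F}(R)\iff u_2\ge u_1^2 .$$

**Two rows.** Let $B\in\mathcal A_2$ have center $c$, weights $\mu_0,\mu_1$ and diagonals $J_0,J_1$, so that $\mu_0J_0+\mu_1J_1=Q$. For $\mu_0c_1<t<1-2\mu_1|c_0|$, put
$$B_t:=\operatorname{conv}\Big(\frac{\mu_0}tJ_0\cup\frac{\mu_1}{1-t}J_1\Big).$$
The lines through these two segments meet at $c(t)=\big(\frac{\mu_1c_0}{1-t},\frac{\mu_0c_1}t\big)\in\operatorname{int}Q$. The sum of the segments with weights $t$ and $1-t$ is $Q$. These two facts determine the segments, so $B_t$ is the member of $\mathcal A_2$ with center $c(t)$ and weights $(t,1-t)$. Also $B_{\mu_0}=B$.

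The vertices of $B_t$ move along four fixed rays from the origin. The gauge of $B_t$ is linear between consecutive rays and is affine in $t$ on each ray. Therefore $\psi_B$ is a convex combination of the limits of $\psi_{B_t}$ at the two ends of the interval.

We read these limits from (1.2). At the lower end $\beta_1\to\infty$, and the limit has the form
$$\max\{x_1,\ -2x_0-\lambda x_1,\ 2x_0-\lambda'x_1\},\qquad\lambda,\lambda'\ge0.\tag{5.2}$$
At the upper end, $\beta_0\to\infty$ if $c_0>0$, and $\alpha_0\to\infty$ if $c_0<0$. If $c_0=0$, the limit is $2|x_0|$. In all three cases the limit has the form
$$\max\{2\varepsilon x_0,\ -2\varepsilon x_0-\lambda x_1,\ -2\varepsilon(1-\lambda')x_0+\lambda'x_1\},\qquad\lambda\ge0,\ \ 0\le\lambda'\le1,\tag{5.3}$$
with $\varepsilon=\pm1$.

Conversely, every function in (5.2) or (5.3) is a limit of gauges from $\mathcal A_2$. So these three families of functions define $C_{\mathcal A}(R)$.

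Within each family, the three linear forms depend affinely on $(\lambda,\lambda')$. The vectors that dominate some coefficient vector from the family therefore form a projection of a polyhedron. This set is finitely generated, so it imposes finitely many linear inequalities on $s\ge0$. Hence $C_{\mathcal A}(R)$ is a polyhedron. $\square$

## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM 69 (2022).

[2] K. Andersen, Q. Louveaux and R. Weismantel, *An analysis of mixed integer linear sets based on lattice point free convex sets*, Math. Oper. Res. 35 (2010).

[3] G. Averkov, *On finitely generated closures in the theory of cutting planes*, Discrete Optim. 9 (2012).

[4] G. Averkov and A. Basu, *Lifting properties of maximal lattice-free polyhedra*, Math. Program. 154 (2015).

[5] G. Averkov, A. Basu and J. Paat, *Approximation of corner polyhedra with families of intersection cuts*, arXiv:1705.02015.

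[6] E. Balas and A. Qualizza, *Intersection cuts from multiple rows: a disjunctive programming approach*, arXiv:1206.1630.

[7] A. Basu, R. Hildebrand and M. Köppe, *The triangle closure is a polyhedron*, Math. Program. 145 (2014).

[8] A. Basu and J. Paat, *Operations that preserve the covering property of the lifting region*, SIAM J. Optim. 25 (2015).

[9] A. Basu and S. Sankaranarayanan, *Can cut generating functions be good and efficient?*, arXiv:1803.00667.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] A. Caprara and A. N. Letchford, *On the separation of split cuts and related inequalities*, Math. Program. 94 (2003).

[12] W. Cook, R. Kannan and A. Schrijver, *Chvátal closures for mixed integer programming problems*, Math. Program. 47 (1990).

[13] G. Cornuéjols and F. Margot, *On the facets of mixed integer programs with two integer variables and two constraints*, Math. Program. 120 (2009).

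[14] S. Dash, O. Günlük and D. A. Morán R., *On the polyhedrality of cross and quadrilateral closures*, Math. Program. 160 (2016).

[15] F. Eisenbrand, *On the membership problem for the elementary closure of a polyhedron*, Combinatorica 19 (1999).

[16] J. E. Goodman, R. Pollack and B. Sturmfels, *The intrinsic spread of a configuration in $\mathbb R^d$*, J. Amer. Math. Soc. 3 (1990).

[17] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero I, II*, Ann. of Math. 79 (1964).

[18] J. Kollár, *Lectures on Resolution of Singularities*, Princeton University Press, 2007.

[19] J. Matoušek, *Intersection graphs of segments and ∃ℝ*, arXiv:1406.2636.

[20] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in Lecture Notes in Math. 1346, Springer, 1988.

[21] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. 2 (2018).

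[22] P. W. Shor, *Stretchability of pseudolines is NP-hard*, in Applied Geometry and Discrete Mathematics, DIMACS Ser. 4, AMS, 1991.
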